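\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,enumerate,hyperref}
\providecommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{Sharp Noise Thresholds for Iteratively Pre-Conditioned\\ Gradient Descent in Distributed Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how much process noise the Iteratively Pre-conditioned Gradient-descent (IPG) method tolerates in distributed linear regression. The guarantee of Chakrabarti, Gupta and Chopra requires the noise to be inversely proportional to the condition number $\kappa$ of the Hessian. We remove this requirement. For bounded noise and any pre-conditioner step-size $\alpha\le1/\lambda_1$, where $\lambda_1$ is the largest eigenvalue of the Hessian, we find the exact stability threshold. It is $\kappa$ times the known one. For $\alpha=1/\lambda_1$ we also determine the logarithm of the worst-case error amplification, up to absolute constants, at every noise level below the threshold. This reveals a second sharp transition, from polynomial to super-polynomial error, at the fraction $2/\sqrt{\log\kappa}$ of the threshold. Unbiased noise does not cause this transition. Finally, for noise with only a bounded first moment, we show that the published bound on the expected error is false. We replace it by a guarantee in probability whose threshold is independent of $\kappa$ and has the optimal dependence on the dimension.
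\end{abstract}

\section{INTRODUCTION}

We study distributed linear regression when the iterates are corrupted by {\em process noise}, such as round-off or quantization errors. A server communicates synchronously with $m$ agents. Agent $i$ holds private data $A^i\in\R^{n_i\times d}$ and $b^i\in\R^{n_i}$, and the task is to compute
\begin{equation}\label{eq:problem}
x^*=\arg\min_{x\in\R^d}\sum_{i=1}^m\tfrac12\norm{A^ix-b^i}^2 .
\end{equation}
Let $H=\sum_i(A^i)^TA^i$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_d$, and let $\kappa=\lambda_1/\lambda_d$.

The IPG method of Chakrabarti, Gupta and Chopra~\cite{acc,long} multiplies the gradient by a matrix $K(t)$, which a second iteration with step-size $\alpha$ drives towards $H^{-1}$. Without noise, it converges superlinearly. The same authors analyze norm-bounded process noise in~\cite[Appendix~B]{long} and random process noise in~\cite{source}. Theorem~2 of~\cite{source} asserts a bounded error when the noise in each column of $K(t)$ is smaller than
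\[
\omega_{bd}=\frac{1-\norm{I-\alpha H}}{\lambda_1\sqrt d}\le\frac{2}{(\kappa+1)\lambda_1\sqrt d}.
\]
We know of no later work that enlarges this range. It shrinks to zero on ill-conditioned problems, which are the problems the method was designed for. General stability results for random matrix products do not settle the matter. Those of~\cite{products} rest on independence or a martingale structure in the factors, and those of~\cite{durmus} allow Markovian factors but need a small step-size. In IPG the factors stay correlated for about $\kappa$ iterations, and the usual step-size for the estimate is one.

The factor $1/\kappa$ arises because noise accumulates in $K(t)-H^{-1}$. Stability, however, is governed by the residual $HK(t)-I$. We show that, {\em on average over time}, the residual does not amplify the noise.

In mean square this is the classical maximal regularity of parabolic equations in Hilbert space~\cite{desimon}, studied in discrete time in~\cite{blunck}. Its failure at the endpoints $\ell^1$ and $\ell^\infty$ is also classical; see~\cite{kalton}. We prove the quantitative versions that we need, using a storage function in the sense of Willems~\cite{willems} and a weighted square-function estimate. At the $\ell^1$ endpoint the usual tool is Calder\'on--Zygmund theory~\cite{bcp}. We instead cap the residual by a Moreau-type regularization, which is similar in spirit to the obstacle decomposition of Ouyang, Spector and Stockdale~\cite{oss}.

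\subsection{Summary of Contributions}

\begin{itemize}
\item {\bf Bounded noise.} Theorem~\ref{thm:threshold} gives the exact stability threshold, for each data set, when $\alpha\le1/\lambda_1$ or the estimate is updated with unit step-size. Theorem~\ref{thm:gain} gives matching upper and lower bounds on the error below the threshold.
\item {\bf Random noise.} Theorem~\ref{thm:unbiased} gives an expected error of order $\sqrt\kappa$ for unbiased noise at any fixed level below half the threshold. Theorem~\ref{thm:moment} gives a threshold independent of $\kappa$ under a first-moment assumption weaker than that of~\cite{source}. Theorem~\ref{thm:lower} shows that this threshold has the right order in $d$, and that Theorem~2 of~\cite{source} fails as stated.
\end{itemize}

\section{ROBUSTNESS OF THE IPG METHOD}

Algorithm~\ref{alg} is the IPG method with the process noise of~\cite{source}. Our $x(t)$ and $K(t)$ are the corrupted values, denoted there by $x^o(t)$ and $K^o(t)$. We do not treat observation noise, which only changes the vectors $b^i$ in an otherwise noise-free run.

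\begin{algorithm}[ht]
\caption{The IPG method with process noise $W(t)\in\R^{d\times d}$, $w(t)\in\R^d$.}\label{alg}
\begin{algorithmic}[1]
\State The server picks deterministic $x_0,K_0$ and stores $x(0)=x_0+w(0)$, $K(0)=K_0+W(0)$.
\For{$t=0,1,2,\dots$}
\State Given $x(t)$ and $K(t)$, agent $i$ returns
\[g^i(t)=(A^i)^T(A^ix(t)-b^i),\qquad R^i(t)=(A^i)^TA^iK(t)-I/m.\]
\State The server stores $K(t+1)=K(t)-\alpha\sum_iR^i(t)+W(t+1)$.
\State The server stores $x(t+1)=x(t)-\delta K(t+1)\sum_ig^i(t)+w(t+1)$.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Notation, Assumption and Prior Results}

The following assumption is in force throughout.

\begin{assumption}\label{as:rank}
The matrix $H$ is positive definite, $0<\alpha<2/\lambda_1$, and $0<\delta\le1$.
\end{assumption}

We write $\norm{\cdot}$ for the Euclidean and spectral norms, and $\norm{\cdot}_F$ and $\ip{\cdot}{\cdot}$ for the Frobenius norm and inner product. Logarithms are natural, and $\log_+=\max\{\log,0\}$. Let $\F_t$ be the $\sigma$-field generated by the noise up to time $t$, with $\F_{-1}$ trivial. Define $z(t)=x(t)-x^*$ and
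\begin{equation}\label{eq:notation}
P=I-\alpha H,\qquad \rho=\norm P<1,\qquad
\omega_*=\min\Big\{\alpha,\frac2{\lambda_1}-\alpha\Big\},\qquad
\chi=\frac{\lambda_1\omega_*}{1-\rho}.
\end{equation}
Since $1-\rho=\min\{\alpha\lambda_d,2-\alpha\lambda_1\}$, we have $\chi\ge1$. If $\alpha\le1/\lambda_1$, then $\omega_*=\alpha$ and $\chi=\kappa$.

The noise model of~\cite{source} is the following, where $e_j$ is the $j$-th coordinate vector:
\begin{equation}\label{eq:old-model}
\text{all }w(t),\,W(t)e_j\text{ are independent},\qquad
\E\norm{w(t)}_1\le\omega,\qquad\E\norm{W(t)e_j}_1\le\omega .
\end{equation}
Put $\eps=\omega\sqrt d/\omega_*$, so that $\omega/\omega_{bd}=\chi\eps$. Theorem~2 of~\cite{source} asserts that $\E\norm{z(t)}$ is finite for all $t$, and that
\begin{equation}\label{eq:old}
\limsup_{t\to\infty}\E\norm{z(t)}\le\frac\omega\delta\Big(1+\frac{\chi\eps}{1-\chi\eps}\Big)
\qquad\text{if }\eps<1/\chi .
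\end{equation}
It also imposes a side condition, which holds when $\norm{K_0-H^{-1}}$ is large. The bound~\eqref{eq:old} is correct when the noise bounds in~\eqref{eq:old-model} hold surely, and it is our benchmark.

We use the following result of Ricard and Xu~\cite{ricard}, in the form given by~\cite[Proposition~4.3 and (4.5)]{products} for matrices with one column.

\begin{lemma}\label{lem:mart}
If $X_1,\dots,X_k$ are martingale differences in a Euclidean space and $p\ge2$, then $\norm{\sum_sX_s}_{L^p}^2\le(p-1)\sum_s\norm{X_s}_{L^p}^2$.
\end{lemma}

\subsection{Robustness against Bounded Noise}

Here the noise may be biased and may depend arbitrarily on the iterates.

\begin{assumption}\label{as:bounded}
For all $t$, $\norm{W(t)}_F\le\eps\omega_*$ and $\norm{w(t)}\le\omega_x$.
\end{assumption}

If each column of $W(t)$ has $\ell^1$-norm or Euclidean norm at most $\omega$, then the first bound holds with the same $\eps$ as in~\eqref{eq:old}.

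\begin{theorem}\label{thm:threshold}
\begin{enumerate}[(i)]
\item If Assumption~\ref{as:bounded} holds with $\eps<1$, then, for every initialization,
\begin{equation}\label{eq:thm1}
\limsup_{t\to\infty}\norm{z(t)}\le\frac{\omega_x}\delta
\left(1+\frac{3\chi\eps}{1-\eps^2}\exp\frac{\delta\eps^2}{2\omega_*\lambda_d}\right).
\end{equation}
If $\omega_x=0$, then $z(t)\to0$ geometrically.
\item Suppose that $\alpha\le1/\lambda_1$ or $\delta=1$. For every data set, every initialization and every $\omega_x>0$, some noise satisfying Assumption~\ref{as:bounded} with $\eps=1$ makes $z(t)$ unbounded.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{pf:threshold}. Thus the range $\eps<1/\chi$ extends to $\eps<1$, and no further. The threshold $\omega_*$ is largest at $\alpha=1/\lambda_1$, and for this step-size we determine the size of the error. Define the {\em worst-case amplification}
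\[
G=G(\kappa,\eps,\delta)=\sup\ \frac\delta{\omega_x}\limsup_{t\to\infty}\norm{z(t)}.
\]
The supremum is over all dimensions, all data with condition number $\kappa$, all initializations, and all noise satisfying Assumption~\ref{as:bounded} with $\omega_x>0$.

\begin{theorem}\label{thm:gain}
Let $\alpha=1/\lambda_1$, $\kappa\ge1$ and $0<\eps<1$.
\begin{enumerate}[(i)]
\item Let $\Gamma=\min\{\kappa,\frac12\sqrt{43+\log\kappa}\}$. If $\eps<1/\Gamma$, then
\[
1+\frac{\kappa\eps}2\le G\le1+\frac{\kappa\eps}{1-\Gamma\eps}.
\]
\item For all $\kappa,\eps,\delta$, the two sides of
\begin{equation}\label{eq:gain}
\log G\ \asymp\ \log\frac{1+\kappa\eps}{1-\eps}+\delta\eps^2\kappa\,e^{-4/\eps^2}
\end{equation}
are within absolute constant factors of each other.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{pf:gain}. To see the second transition, fix $\delta$ and $\theta>0$, set $\eps=2\theta/\sqrt{\log\kappa}$, and let $\kappa\to\infty$. Then
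\[
G=\Theta(\kappa\eps)\ \text{ if }\theta<1,\qquad
G=\kappa^{\Theta(1)}\ \text{ if }\theta=1,\qquad
G=\exp\big(\kappa^{1-\theta^{-2}+o(1)}\big)\ \text{ if }\theta>1 .
\]
For fixed $\eps$ and $\delta$ we get $\log G=\Theta(\kappa)$, so the exponential in~\eqref{eq:thm1} is unavoidable.

\subsection{Robustness against Random Noise}

Unbiased noise, such as that of stochastic rounding, does not cause this second transition.

\begin{theorem}\label{thm:unbiased}
Let $\alpha=1/\lambda_1$. Suppose that Assumption~\ref{as:bounded} holds almost surely with $\eps<1/2$, and that $\E[W(t)\mid\F_{t-1}]=0$ for all $t$. Then
\[
\limsup_{t\to\infty}\E\norm{z(t)}\le\frac{\omega_x}\delta\Big(1+\frac{\sqrt\kappa\,\eps}{1-2\eps}\Big).
\]
\end{theorem}

The proof is in Section~\ref{pf:unbiased}. We next allow the noise to be biased, dependent and unbounded.

\begin{assumption}\label{as:moment}
For all $t$, $\E[\norm{W(t)}_F\mid\F_{t-1}]\le\eps\omega_*$ and $\E\norm{w(t)}\le\omega_x$.
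\end{assumption}

The model~\eqref{eq:old-model} satisfies this with $\eps=\omega d/\omega_*$ and $\omega_x=\omega$. For $\eps>0$, define
\begin{equation}\label{eq:Lambda}
\Lambda(\eps)=\log(1-\delta+\delta\eps)+\frac{\delta\eps}2\int_\eps^\infty\frac{d\tau}{\tau(1-\delta+\delta\tau)}.
\end{equation}

\begin{theorem}\label{thm:moment}
The function $\Lambda$ is increasing and has a unique zero $\eps_\delta$. We have $\eps_1=e^{-1/2}$ and $\eps_\delta\ge1/(2+\log(1/\delta))$. Suppose that Assumption~\ref{as:moment} holds with $0<\eps<\eps_\delta$.
\begin{enumerate}[(i)]
\item The error is bounded in probability: $\lim_{r\to\infty}\sup_t\Pr(\norm{z(t)}>r)=0$. If $\omega_x=0$, then $z(t)\to0$ geometrically, almost surely.
\item If, in addition, all the $W(t)$ and $w(t)$ are independent and $\E\exp(\norm{W(t)}_F/(\eps\omega_*))\le e$ for all $t$, then
\[
\limsup_{t\to\infty}\E\norm{z(t)}\le\frac{\kappa\,\omega_x\,e^{1/(1-\rho)}}{1-e^{\Lambda(\eps)}}.
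\]
\end{enumerate}
\end{theorem}

The next theorem shows that part~(i) cannot be strengthened to a bound on any moment, and that the factor $d$ in $\eps=\omega d/\omega_*$ is necessary.

\begin{theorem}\label{thm:lower}
Fix $\delta$. Let $x_0=x^*+e_1$, $w\equiv0$, and $K_0=H^{-1}-sI$ with any $s\ge0$.
\begin{enumerate}[(i)]
\item Let $d=1$, $H=1$ and $\alpha=1/2$. For every $\omega>0$ there is noise satisfying~\eqref{eq:old-model} such that $\E|z(t)|^p=\infty$ whenever $p>0$ and $t\ge2/p$.
\item For every integer $\ell\ge1$ and every $\theta>e$ there is $\mu_0>0$ with the following property. Suppose that $H$ is diagonal, that its first $\ell$ entries equal $\lambda$, and that $\alpha\lambda\le\mu_0$. Then some bounded noise satisfying~\eqref{eq:old-model} with $\omega=\theta\alpha/\ell$ makes $\norm{z(t)}$ grow exponentially, almost surely.
\end{enumerate}
\end{theorem}

The proofs are in Sections~\ref{pf:moment} and~\ref{pf:lower}. Take $\alpha=1/\lambda_1$, $\delta=1$, $d\ge2$ and $\ell=d-1$. It follows that the critical $\omega$, below which~\eqref{eq:old-model} ensures boundedness in probability for all data, lies between
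\[
\frac{e^{-1/2}}{\lambda_1d}\qquad\text{and}\qquad\frac{e}{\lambda_1(d-1)}.
\]
Section~\ref{sec:compare}, which compares these results with~\eqref{eq:old}, can be read before the proofs.

\section{PROOFS OF THEOREMS~\ref{thm:threshold}--\ref{thm:lower}}

Let $\Delta(t)=K(t)-H^{-1}$ and $y(t)=Hz(t)$. For $t\ge1$, Algorithm~\ref{alg} gives
\begin{align}
\Delta(t)&=P\Delta(t-1)+W(t),\label{eq:D}\\
z(t)&=(1-\delta)z(t-1)-\delta\Delta(t)y(t-1)+w(t),\label{eq:z}\\
y(t)&=\big((1-\delta)I-\delta H\Delta(t)\big)y(t-1)+Hw(t).\label{eq:y}
\end{align}
Thus $\Delta(t)=P^t(K_0-H^{-1})+\widehat\Delta(t)$, where $\widehat\Delta(t)=\sum_{s=0}^tP^{t-s}W(s)$. Define
\[
\gamma_t=\norm{H\Delta(t)}_F,\qquad \nu_t=\frac{\norm{W(t)}_F}{\omega_*},\qquad
\Phi(t,n)=\prod_{r=t-n+1}^t(1-\delta+\delta\gamma_r)\quad(0\le n\le t).
\]
Iterating~\eqref{eq:y} yields
\begin{equation}\label{eq:unroll}
\norm{y(t)}\le\Phi(t,t)\norm{y(0)}+\lambda_1\sum_{n=0}^{t-1}\Phi(t,n)\norm{w(t-n)}.
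\end{equation}
We control the products $\Phi$ through a family of dissipation inequalities.

\begin{lemma}\label{lem:storage}
For each $\tau\in(0,\infty]$ there is a function $V_\tau\ge0$ on $\R^{d\times d}$ such that every solution of~\eqref{eq:D} satisfies
\begin{equation}\label{eq:diss}
V_\tau(\Delta(t))-V_\tau(\Delta(t-1))\le\min\{\tau,\gamma_t\}\,\nu_t-\min\{\tau,\gamma_t\}^2 .
\end{equation}
Moreover, $V_\tau(\Delta)\le\tau\norm\Delta_F/\omega_*$ for $\tau<\infty$, and $V_\infty(\Delta)\le\norm{H\Delta}_F^2/(2\omega_*\lambda_d)$.
\end{lemma}

\begin{proof}
Given $\Delta$, let $Y=(H^{-1}+\sigma I)^{-1}\Delta$, where $\sigma\ge0$ is the least number for which $\norm Y_F\le\tau$. Then $\norm Y_F=\min\{\tau,\norm{H\Delta}_F\}$, and $\sigma>0$ only if $\norm Y_F=\tau$. With $|P|=(P^2)^{1/2}$, define
\[
\omega_*V_\tau(\Delta)=\sigma\norm Y_F^2+\tfrac12\ip Y{|P|H^{-1}Y}.
\]
The right side is at most $\ip Y{(H^{-1}+\sigma I)Y}=\ip Y\Delta$, which gives the bound for $\tau<\infty$. For $\tau=\infty$ we have $\sigma=0$ and $Y=H\Delta$, which gives the other bound.

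Let $(Y,\sigma)$ and $(Y',\sigma')$ correspond to $\Delta(t-1)$ and $\Delta(t)$. By~\eqref{eq:D},
\[
\ip{Y'}{W(t)}=\ip{Y'}{H^{-1}Y'}+\sigma'\norm{Y'}_F^2-\ip{Y'}{PH^{-1}Y}-\sigma\ip{Y'}{PY}.
\]
We have $\sigma\ip{Y'}{PY}\le\sigma\norm Y_F^2$, because $\sigma>0$ forces $\norm{Y'}_F\le\tau=\norm Y_F$. Diagonalizing $H$ shows that
\[
\ip{Y'}{PH^{-1}Y}\le\tfrac12\ip{Y'}{|P|H^{-1}Y'}+\tfrac12\ip Y{|P|H^{-1}Y}.
\]
Therefore
\[
\ip{Y'}{W(t)}\ge\ip{Y'}{(I-|P|)H^{-1}Y'}+\omega_*\big(V_\tau(\Delta(t))-V_\tau(\Delta(t-1))\big).
\]
The eigenvalues of $(I-|P|)H^{-1}$ are $\min\{\alpha,2/\lambda_j-\alpha\}\ge\omega_*$, and the left side is at most $\omega_*\nu_t\norm{Y'}_F$. This proves~\eqref{eq:diss}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:threshold}}\label{pf:threshold}

{\bf Part (i).} Let $U_t=2V_\infty(\Delta(t))$. By Lemma~\ref{lem:storage},
\begin{equation}\label{eq:l2}
U_t-U_{t-1}\le2\gamma_t\nu_t-2\gamma_t^2\le\nu_t^2-\gamma_t^2 .
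\end{equation}
As $\gamma_t^2\ge\omega_*\lambda_dU_t$, we get $(1+\omega_*\lambda_d)U_t\le U_{t-1}+\eps^2$. So $U_t$ is bounded uniformly over the admissible noise, and $\limsup_tU_t\le\eps^2/(\omega_*\lambda_d)$. We combine~\eqref{eq:l2} with
\begin{equation}\label{eq:log}
\log(1-\delta+\delta\gamma)\le\delta(\gamma-1)\le\tfrac\delta2(\gamma^2-1)
\end{equation}
to obtain
\begin{equation}\label{eq:dom}
\Phi(t,n)\le\exp\big(\tfrac\delta2U_{t-n}-\tfrac\delta2(1-\eps^2)n\big).
\end{equation}
By~\eqref{eq:unroll}, this proves geometric convergence when $\omega_x=0$.

Let $\Phi_n=\limsup_t\Phi(t,n)$. Since~\eqref{eq:dom} provides a summable majorant, \eqref{eq:unroll} gives $\limsup_t\norm{y(t)}\le\lambda_1\omega_x\sum_n\Phi_n$. Also $\limsup_t\norm{\Delta(t)}_F\le\eps\omega_*/(1-\rho)=\chi\eps/\lambda_1$. Hence, by~\eqref{eq:z},
\begin{equation}\label{eq:reduction}
\limsup_t\norm{z(t)}\le\frac{\omega_x}\delta\Big(1+\chi\eps\,\delta\sum_{n\ge0}\Phi_n\Big).
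\end{equation}
Now~\eqref{eq:thm1} follows from~\eqref{eq:dom} and the inequality $\sum_{n\ge0}e^{-an}\le1+1/a$.

\medskip\noindent
{\bf Part (ii).} Let $v$ be a unit eigenvector for $\lambda_1$. Set $\theta=1$ if $\alpha\le1/\lambda_1$, and $\theta=-1$ otherwise. Then $1-\theta(1-\alpha\lambda_1)=\lambda_1\omega_*$. Choose
\[
W(t)=-\theta^t\omega_*vv^T,\qquad w(t)=\pi_t\omega_xv,\qquad \pi_t=\theta^{t(t+1)/2}.
\]
Solving~\eqref{eq:D} gives $H\Delta(t)=-\theta^tvv^T+O(\rho^t)$. Under either hypothesis, $1-\delta+\delta\theta^t=\theta^t$. If $y(t)$ were bounded, then~\eqref{eq:y} would give
\[
\pi_tv^Ty(t)=\pi_{t-1}v^Ty(t-1)+\lambda_1\omega_x+O(\rho^t).
\]
The left side would then tend to infinity, a contradiction.\qed

\subsection{Proof of Theorem~\ref{thm:gain}}\label{pf:gain}

Here $\omega_*=\alpha$, $\chi=\kappa$, and $B=\alpha H=I-P$ has its spectrum in $[1/\kappa,1]$. We first bound the residual on a window of arbitrary length. The constant $1/4$ below produces the exponent $4/\eps^2$.

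\begin{lemma}\label{lem:window}
Let $\alpha=1/\lambda_1$ and let Assumption~\ref{as:bounded} hold. For all $T\ge0$ and $n\ge1$,
\[
\sum_{t=T+1}^{T+n}\big\|H\widehat\Delta(t)\big\|_F^2\le\frac{\eps^2n}4\Big(43+\log_+\frac\kappa n\Big).
\]
\end{lemma}

\begin{proof}
Let $J=\{T+1,\dots,T+n\}$, and take matrices $(Y_t)_{t\in J}$ with $\sum_t\norm{Y_t}_F^2=1$. For integers $s\le T+n$, let $Z_s=\sum_{t\in J,\,t\ge s}BP^{t-s}Y_t$. Then
\begin{equation}\label{eq:dual}
\sum_{t\in J}\ip{Y_t}{H\widehat\Delta(t)}=\sum_{s=0}^{T+n}\ip{Z_s}{W(s)/\alpha}\le\eps\sum_{s\le T+n}\norm{Z_s}_F .
\end{equation}
For $i\ge1$, define the weights
\[
a_i=i\Big(1-\frac{i+1}\kappa+\frac{(i+1)(i+2)}{3\kappa^2}\Big)\ge i\,\varphi\Big(\frac{i+1}\kappa\Big),\qquad
\varphi(u)=1-u+\frac{u^2}3\ge\max\Big\{\frac14,\frac{u^2}{12}\Big\}.
\]
We claim that
\begin{equation}\label{eq:weighted}
\frac n8\sum_{s=T-n+1}^{T+n}\norm{Z_s}_F^2+\sum_{i\ge n}a_i\norm{Z_{T-i}}_F^2\le\frac n4\sum_{t\in J}\norm{Y_t}_F^2 .
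\end{equation}
In an eigenbasis of $H$, both sides split into sums over matrix entries. So it suffices to treat scalars $B=\mu\in[1/\kappa,1]$ and $P=p=1-\mu$, with $\sum_tY_t^2=1$.

The first sum involves only lags $t-s<2n$. By Young's convolution inequality,
\[
\sum_{s=T-n+1}^{T+n}Z_s^2\le\Big(\sum_{i=0}^{2n-1}\mu p^i\Big)^2=(1-p^{2n})^2\le1-p^{2n}.
\]
For the second sum, the Cauchy--Schwarz inequality and the convexity of $r\mapsto p^{2r}$ give
\[
Z_{T-i}^2\le\mu^2p^{2i}\sum_{r=1}^np^{2r}\le\mu^2p^{2i}\,\frac n2(1+p^{2n}).
\]
Let $u=1/(\kappa(1-p^2))$, which lies in $(0,1]$ because $1-p^2\ge\mu$. The identity $\sum_{i\ge1}i(i+1)\cdots(i+k-1)q^i=k!\,q/(1-q)^{k+1}$, with $q=p^2$ and $k=1,2,3$, yields
\[
\mu^2\sum_{i\ge1}a_ip^{2i}=\frac{p^2}{(1+p)^2}(1-2u+2u^2)\le\frac14 .
\]
So the left side of~\eqref{eq:weighted} is at most $\frac n8(1-p^{2n})+\frac n8(1+p^{2n})=\frac n4$, as claimed.

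Next, $1/\varphi(u)=1+(1-\varphi(u))/\varphi(u)\le1+4u$ for $u\ge0$. Hence
\[
\sum_{i\ge n}\frac1{a_i}\le\sum_{n\le i\le\kappa}\Big(\frac1i+\frac8\kappa\Big)+\sum_{i>\kappa}\frac{12\kappa^2}{i^3}\le\Big(9+\log_+\frac\kappa n\Big)+18 .
\]
The reciprocals of the other $2n$ weights in~\eqref{eq:weighted} sum to $16$. By the Cauchy--Schwarz inequality, $(\sum_s\norm{Z_s}_F)^2\le\frac n4(43+\log_+(\kappa/n))$. Maximizing~\eqref{eq:dual} over $(Y_t)$ completes the proof.
\end{proof}

\noindent{\bf Upper bounds.} Lemma~\ref{lem:window} with $n=1$, together with $\limsup_t\norm{\Delta(t)}_F\le\kappa\eps/\lambda_1$, gives $\limsup_t\gamma_t\le\Gamma\eps$. So $\Phi_n\le(1-\delta+\delta\Gamma\eps)^n$, and~\eqref{eq:reduction} proves the upper bound in~(i). For~(ii) there are three cases.

If $\eps^2(43+\log\kappa)\le1$, then $\Gamma\eps\le1/2$ and $G\le1+2\kappa\eps$.

If $\eps>1/5$, then~\eqref{eq:thm1} gives $G\le(1+3\kappa\eps)(1-\eps)^{-1}e^{\delta\eps^2\kappa/2}$. This suffices because $e^{-4/\eps^2}\ge e^{-100}$.

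In the remaining case, $\eps\le1/5$ and $\eps^{-2}<43+\log\kappa\le43\kappa$. Let $N=\kappa e^{43-4/\eps^2}$. By~\eqref{eq:log} and Lemma~\ref{lem:window}, for $n\ge1$,
\[
\log\Phi_n\le\frac{\delta n}2\Big(\frac{\eps^2}4\Big(43+\log_+\frac\kappa n\Big)-1\Big)\le\frac{\delta\eps^2}8(N-n).
\]
Indeed, the middle expression equals $\frac18\delta\eps^2n\log(N/n)$ if $n\le\kappa$, and is at most $-\delta n/4$ if $n>\kappa$. The final bound also holds for $n=0$. Then~\eqref{eq:reduction} gives
\[
G\le(1+9\kappa/\eps)\,e^{\delta\eps^2N/8}.
\]
Since $\eps^{-4}\le43^2\kappa^2$, we have $1+9\kappa/\eps\le1+9\cdot43^2(\kappa\eps)^3\le(1+26\kappa\eps)^3$. This proves the upper bound in~\eqref{eq:gain}.

\medskip\noindent
{\bf Lower bounds from constant noise.} Let $v_1,v_d$ be orthonormal eigenvectors for $\lambda_1,\lambda_d$. With $W\equiv-\eps\alpha v_1v_1^T$ we have $\Delta(t)H\to-\eps v_1v_1^T$. With $W\equiv\eps\alpha v_dv_1^T$ we have $\Delta(t)H\to\kappa\eps v_dv_1^T$. In both cases, call the limit $M$. The matrix $(1-\delta)I-\delta M$ has spectral radius less than one, so a constant $w$ gives $\delta z(t)\to(I+M)^{-1}w$.

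In the first case take $w=\omega_xv_1$. In the second take $w=\omega_x(v_1-v_d)/\sqrt2$, for which $w^T(I+M)^{-1}w=\omega_x^2(1+\kappa\eps/2)$. We obtain, for all $\eps<1$,
\begin{equation}\label{eq:easy}
G\ge\max\Big\{\frac1{1-\eps},\ 1+\frac{\kappa\eps}2\Big\}.
\end{equation}
This completes~(i) and accounts for the first term of~\eqref{eq:gain}.

\medskip\noindent
{\bf Lower bound from periodic noise.} Let $L=\lceil4/\eps^2\rceil+4$. If $\kappa e^{-L}<4$, then the second term of~\eqref{eq:gain} is at most $4e^5\eps^2\le4e^5\log\frac1{1-\eps}$, and~\eqref{eq:easy} suffices. So assume $\kappa e^{-L}\ge4$, and let $n=\lfloor\kappa e^{-L}\rfloor-1\ge\kappa e^{-L}/2$. The noise will load many slow modes so that their residuals peak together.

Take $d=L^2+1$, $K_0=H^{-1}$ and $x_0=x^*$, with
\[
H=B=\operatorname{diag}(\mu_0,\dots,\mu_{L^2-1},1),\qquad \mu_k=e^{k/L}/\kappa,\qquad v=(1/L,\dots,1/L,0)^T .
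\]
Then $\alpha=1$, the condition number is $\kappa$, $\norm v=1$, and $L^{-2}\sum_k\mu_k\le e^L/(\kappa L)$. Define
\[
u_i=c\,i\,BP^iv\quad(i\ge1),\qquad c=2L/\sqrt{L+1}.
\]
Let $\psi(x)=x^2e^{-2x}$. The function $s\mapsto\psi(e^s)$ is unimodal, has integral $1/4$, and is at most $1/4$. Its sum over any grid of spacing $1/L$ is therefore at most $(L+1)/4$. Hence $\norm{u_i}^2\le c^2L^{-2}\sum_k\psi(i\mu_k)\le1$.

Let $W(t)=-\eps u(t)v^T$, where $u(t)$ repeats the following period: $u_T,u_{T-1},\dots,u_1$, and then $n$ zeros. Let $w\equiv\omega_xHv/\norm{Hv}$. Assumption~\ref{as:bounded} holds, and~\eqref{eq:y} gives
\begin{equation}\label{eq:scalar}
v^Ty(t)=(1-\delta+\delta\beta(t))\,v^Ty(t-1)+\omega_x\norm{Hv},\qquad
\beta(t)=\eps\sum_{s=0}^tv^TBP^{t-s}u(s).
\end{equation}
Every term of $\beta(t)$ is non-negative. Number the zeros in a period by $r=0,\dots,n-1$. At the $r$-th zero, keeping only the terms from the current period gives $\beta(t)\ge\eps\sum_{i=1}^Tv^TBP^{i+r}u_i$. As $T\to\infty$, this lower bound tends to
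\[
\frac{\eps c}{L^2}\sum_k\frac{(1-\mu_k)^{r+2}}{(2-\mu_k)^2}
\ge\frac{\eps c}4\Big(1-\frac{(r+2)e^L}{\kappa L}\Big)
\ge\frac{\eps(L-1)}{2\sqrt{L+1}}
\ge\frac\eps2\sqrt{L-3}\ge\sqrt{1+\frac{\eps^2}4}.
\]
The last quantity exceeds $1+\eps^2/9$. Fix $T$ so large that $\beta(t)\ge1+\eps^2/9$ at all $n$ zeros of every period.

Since $\beta\ge0$ and $v^Ty(0)\ge0$, \eqref{eq:scalar} gives $\liminf_tv^Ty(t)\ge\omega_x\norm{Hv}/\delta$. Each run of zeros multiplies $v^Ty(t)$ by at least $(1+\delta\eps^2/9)^n$. As $\norm{z(t)}\ge v^Ty(t)/\norm{Hv}$, we conclude that
\[
\log G\ge n\log(1+\delta\eps^2/9)\ge\frac{n\delta\eps^2}{10}\ge\frac{e^{-5}}{20}\,\delta\eps^2\kappa e^{-4/\eps^2}.
\]
Together with~\eqref{eq:easy}, this proves the lower bound in~\eqref{eq:gain}.\qed

\subsection{Proof of Theorem~\ref{thm:unbiased}}\label{pf:unbiased}

Fix $n\ge1$, and let $J=\{T+1,\dots,T+n\}$ and $B=\alpha H$. Regard $X=(H\widehat\Delta(t))_{t\in J}$ as one Euclidean vector. Write $X=X'+X''$, where $X'$ is the response to the $W(s)$ with $s>T-n$, and $X''$ is the response to the earlier noise.

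Apply~\eqref{eq:l2} to the solution of~\eqref{eq:D} that starts from zero and is driven only by the noise entering $X'$. This gives $\norm{X'}^2\le2n\eps^2$.

The vector $X''$ is the sum of the martingale differences $X_s=(BP^{t-s}W(s)/\alpha)_{t\in J}$, for $0\le s\le T-n$. Since $\norm{BP^i}\le\max_{\mu\ge0}\mu e^{-\mu i}=1/(ei)$, we have $\norm{X_s}^2\le n\eps^2/(e(T+1-s))^2$. These bounds sum to at most $n\eps^2e^{-2}\sum_{i>n}i^{-2}\le\eps^2/e^2$. Lemma~\ref{lem:mart} with $p=2n$ now gives
\[
\norm X_{L^{2n}}\le\sqrt{2n}\,(1+1/e)\,\eps\le2\eps\sqrt n .
\]
By the inequalities between the geometric, arithmetic and quadratic means,
\[
\Phi(T+n,n)\le\big(1-\delta+\delta\norm X/\sqrt n+O(\rho^T)\big)^n,
\]
where the $O(\rho^T)$ term is deterministic. Hence $\limsup_t\norm{\Phi(t,n)}_{L^2}\le(1-\delta+2\delta\eps)^n$. From~\eqref{eq:unroll} and the majorant~\eqref{eq:dom},
\[
\limsup_t\norm{y(t)}_{L^2}\le\frac{\lambda_1\omega_x}{\delta(1-2\eps)}.
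\]
Martingale differences are orthogonal, so $\limsup_t\E\norm{\Delta(t)}_F^2\le\eps^2\alpha^2/(1-\rho^2)\le\kappa\eps^2/\lambda_1^2$. Finally, \eqref{eq:z} and the Cauchy--Schwarz inequality give
\[
\E\norm{z(t)}\le(1-\delta)\E\norm{z(t-1)}+\delta\big(\E\norm{\Delta(t)}_F^2\big)^{1/2}\norm{y(t-1)}_{L^2}+\omega_x ,
\]
and the theorem follows.\qed

\subsection{Proof of Theorem~\ref{thm:moment}}\label{pf:moment}

Let $f(\tau)=\log(1-\delta+\delta\tau)$ and $h(\tau)=f'(\tau)/(2\tau)$. The function $h$ is decreasing, and $0<h(\tau)\le1/(2\tau^2)$. We have $\Lambda(\eps)=f(\eps)+\eps\int_\eps^\infty h$. Thus $\Lambda'(\eps)=f'(\eps)/2+\int_\eps^\infty h>0$ and $\Lambda(1)>0$. If $\delta=1$, then $\Lambda(\eps)=\log\eps+1/2$.

In general, $1-\delta+\delta\tau$ is at least $\tau$ for $\tau\le1$, and at least $\max\{1,\delta\tau\}$ for $\tau\ge1$. So for $\eps\le1$ the integral in~\eqref{eq:Lambda} is at most $1/\eps+\log(1/\delta)$, and
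\[
\Lambda(\eps)\le\tfrac\delta2\big(\eps(2+\log(1/\delta))-1\big).
\]
This proves the assertions about $\eps_\delta$. From now on, write $\Lambda=\Lambda(\eps)<0$.

\medskip\noindent
{\bf A pathwise inequality.} We majorize $f$ by a mixture of the capped squares in Lemma~\ref{lem:storage}. For $u\ge0$, let
\[
\Psi(u)=f(\eps)-\eps^2h(\eps)+\int_\eps^\infty\min\{\tau,u\}^2\,(-h'(\tau))\,d\tau .
\]
Then $\Psi(\eps)=f(\eps)$ and $\Psi'(u)=2u\,h(\max\{u,\eps\})$. Thus $\Psi'=f'$ on $[\eps,\infty)$ and $\Psi'\le f'$ on $(0,\eps]$, so that $f\le\Psi$. Moreover, $0\le\Psi'(u)\le1/\max\{u,\eps\}\le(u\eps)^{-1/2}$, which gives
\begin{equation}\label{eq:subadd}
\Psi(u+u')\le\Psi(u)+2\sqrt{u'/\eps}\qquad(u,u'\ge0).
\end{equation}
Let $c=\int_\eps^\infty\tau(-h'(\tau))\,d\tau=\eps h(\eps)+\int_\eps^\infty h$. Then $c\le1/\eps$ and $\Psi(0)+c\eps=\Lambda$.

Summing~\eqref{eq:diss} over time gives
\[
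\sum_{r=s+1}^t\min\{\tau,\gamma_r\}^2\le\tau\Big(\sum_{r=s+1}^t\nu_r+\frac{\norm{\Delta(s)}_F}{\omega_*}\Big).
\]
We integrate this against $-h'(\tau)\,d\tau$ on $(\eps,\infty)$. For every solution of~\eqref{eq:D}, we obtain
\begin{equation}\label{eq:path}
\sum_{r=s+1}^t\Psi(\gamma_r)\le(t-s)\Lambda+c\sum_{r=s+1}^t(\nu_r-\eps)+\frac c{\omega_*}\norm{\Delta(s)}_F .
\end{equation}

\medskip\noindent
{\bf Part (i).} The $\nu_r$ need not obey a law of large numbers, so we treat their large values separately. For a level $L$ chosen below, let $W'(r)=W(r)\mathbf 1\{\nu_r\le L\}$ and $W''=W-W'$. Split $\Delta=\Delta'+\Delta''$ accordingly, with the initial error included in $\Delta'$. Define $\gamma',\gamma'',\nu',\nu''$ from these two parts as before. Then $\norm{\Delta'(s)}_F$ is bounded by a constant, and
\[
\sqrt{\gamma''_r}\le\sqrt{\lambda_1\omega_*}\,D_r,\qquad
D_r=\sum_{i=0}^r\rho^{(r-i)/2}\sqrt{\nu''_i},\qquad
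\E D_r^2\le\frac\eps{(1-\sqrt\rho)^2}.
\]
Also $\sum_{r=s+1}^tD_r\le(1-\sqrt\rho)^{-1}\big(D_s+\sum_{r=s+1}^t\sqrt{\nu''_r}\big)$.

Let $C_1=2\sqrt{\lambda_1\omega_*/\eps}/(1-\sqrt\rho)$, which does not depend on $L$. We use~\eqref{eq:subadd} with $\gamma_r\le\gamma'_r+\gamma''_r$, and apply~\eqref{eq:path} to $\Delta'$. For a constant $C_2$, this gives
\[
\log\Phi(t,n)\le n\Lambda+\sum_{r=t-n+1}^t\xi_r+C_1D_{t-n}+C_2,\qquad
\xi_r=c(\nu'_r-\eps)+C_1\sqrt{\nu''_r}.
\]
Let $\eta=-\Lambda/4$. Since $\sqrt{\nu''_r}\le\nu_r/\sqrt L$, we can fix $L$ such that $\E[\xi_r\mid\F_{r-1}]\le C_1\eps/\sqrt L\le\eta$. The $\xi_r$ have uniformly bounded second moments, and so do the increments of the martingale $M_t=\sum_{r=1}^t(\xi_r-\E[\xi_r\mid\F_{r-1}])$. We have
\begin{equation}\label{eq:tight}
\log\Phi(t,n)+\eta n\le(M_t-M_{t-n}-\eta n)+(C_1D_{t-n}-\eta n)+C_2 .
\end{equation}
For the first bracket, apply Doob's inequality on each range $2^j\le n<2^{j+1}$. For the second, apply Chebyshev's inequality. For $x>0$, and a constant $C$ independent of $t$ and $x$,
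\[
\Pr\Big(\max_{n\le t}\big(\log\Phi(t,n)+\eta n\big)>2x+C_2\Big)
\le\sum_{j\ge0}\frac{C2^j}{(x+\eta2^j)^2}+\sum_{n\ge0}\frac C{(x+\eta n)^2}.
\]
The right side tends to zero as $x\to\infty$. Thus $S_t=\max_{n\le t}e^{\eta n}\Phi(t,n)$ is bounded in probability. By~\eqref{eq:unroll},
\[
\norm{z(t)}\le\kappa S_t\Big(\norm{z(0)}+\sum_{n=0}^{t-1}e^{-\eta n}\norm{w(t-n)}\Big).
\]
The last factor has bounded expectation, so $z(t)$ is bounded in probability.

By the strong law for martingales, $M_t/t\to0$ almost surely. So~\eqref{eq:tight} with $n=t$ gives $\limsup_tt^{-1}\log\Phi(t,t)<0$. This proves the assertion for $\omega_x=0$.

\medskip\noindent
{\bf Part (ii).} Jensen's inequality gives $\E e^{a\nu_r}\le e^{a\eps}$ for $0\le a\le1/\eps$. We also have $\norm{\Delta(s)}_F/\omega_*\le\sum_{i=0}^s\rho^i\nu_{s-i}+O(\rho^s)$. By~\eqref{eq:path}, independence, and $c\eps\le1$,
\[
\E\Phi(t,n)\le\exp\Big(n\Lambda+\frac1{1-\rho}+O(\rho^{t-n})\Big).
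\]
The products $\Phi$ are independent of the sequence $w$. Take expectations in~\eqref{eq:unroll}, let $t\to\infty$ using dominated convergence, and use $\norm z\le\norm y/\lambda_d$.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{pf:lower}

{\bf Part (i).} Let $W(t)=-X_t$, where the $X_t\ge0$ are independent and identically distributed, with $\E X_t\le\omega$ and $\E X_t^2=\infty$. Then $-\Delta(r)\ge2^{-r}X_0$, so
\[
z(t)=\prod_{r=1}^t\big(1-\delta-\delta\Delta(r)\big)\ge\delta^t2^{-t(t+1)/2}X_0^t .
\]
The $p$-th moment of the right side is infinite when $pt\ge2$.

\medskip\noindent
{\bf Part (ii).} Fix $a\in(e,\theta)$, and let $\beta=(\theta-a)/\ell^2$ and $\mu=\alpha\lambda<1$. Let $\xi_j(t)$, for $j\le\ell$ and $t\ge0$, be independent Bernoulli variables with mean $\mu/\ell$. We call the event $\xi_j(t)=1$ a {\em spike} in column $j$. Let $W(t)$ vanish outside its leading $\ell\times\ell$ block, and let this block be
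\[
-\alpha\Big(\frac a\mu\operatorname{diag}\xi(t)+\beta\,\mathbf 1\mathbf 1^T\Big),
\]
where $\mathbf 1$ is the all-ones vector. The columns are independent, and their expected $\ell^1$-norms are at most $\alpha(a/\ell+\beta\ell)=\omega$.

The error stays in the first $\ell$ coordinates. There, $z(t)=((1-\delta)I+\delta Q(t))z(t-1)$, where $Q(t)$ is the leading block of $-\lambda\Delta(t)$. By~\eqref{eq:D},
\[
Q(t)=(1-\mu)Q(t-1)+a\operatorname{diag}\xi(t)+\mu\beta\,\mathbf 1\mathbf 1^T .
\]
All entries of $Q(t)$ are at least $\mu\beta$, so these $\ell$ coordinates of $z(t)$ are positive for $t\ge1$.

From the first spike on, let $\sigma_t$ be the time elapsed since the latest spike. Let $j(t)$ be the column of that spike, with ties broken by the least index, and put $Z_t=z_{j(t)}(t)$. If $\sigma_t=0$, then $Z_t\ge\delta\mu\beta Z_{t-1}$. Otherwise $j(t)=j(t-1)$, and the weighted arithmetic--geometric mean inequality gives
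\[
Z_t\ge\big(1-\delta+\delta a(1-\mu)^{\sigma_t}\big)Z_{t-1}\ge\big(a(1-\mu)^{\sigma_t}\big)^\delta Z_{t-1}.
\]
The Markov chain $\sigma_t$ is irreducible, with stationary law $\pi(1-\pi)^k$, $k\ge0$, where $\pi=1-(1-\mu/\ell)^\ell$. By the ergodic theorem, almost surely,
\[
\liminf_{t\to\infty}\frac{\log\norm{z(t)}}t\ge\pi\log(\delta\mu\beta)+\delta(1-\pi)\log a+\delta\,\frac{1-\pi}\pi\log(1-\mu).
\]
As $\mu\to0$ we have $\pi/\mu\to1$, so the right side tends to $\delta(\log a-1)>0$.\qed

\section{COMPARISON WITH THE EARLIER GUARANTEE}\label{sec:compare}

Table~\ref{tab} collects the bounds for bounded noise.

\begin{table}[ht]
\centering
\caption{\it Guarantees under Assumption~\ref{as:bounded} for $\alpha=1/\lambda_1$. The last row bounds the expected error.}\label{tab}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|l|l|l|}
\hline
Result & Noise & Range & Final error, in units of $\omega_x/\delta$\\
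\hline\hline
\cite{source} & arbitrary & $\eps<1/\kappa$ & $1+\kappa\eps/(1-\kappa\eps)$\\
Theorem~\ref{thm:gain} & arbitrary & $\eps<1/\Gamma\sim2/\sqrt{\log\kappa}$ & $1+\kappa\eps/(1-\Gamma\eps)$\\
Theorem~\ref{thm:threshold} & arbitrary & $\eps<1$ (exact) & $1+3\kappa\eps e^{\delta\kappa\eps^2/2}/(1-\eps^2)$\\
Theorem~\ref{thm:unbiased} & unbiased & $\eps<1/2$ & $1+\sqrt\kappa\,\eps/(1-2\eps)$\\
\hline
\end{tabular}
\end{table}

\noindent{\bf Choice of step-size.} Let $\delta=1$. The step-size $\alpha=2/(\lambda_1+\lambda_d)$ minimizes $\rho$, but it gives $\omega_*=2/((\kappa+1)\lambda_1)$ and $\chi=1$. By Theorem~\ref{thm:threshold}(ii), the earlier range is already exact for this choice. Passing to $\alpha=1/\lambda_1$ reduces $1-\rho$ by a factor of less than two, and multiplies the tolerable noise by $(\kappa+1)/2$.

\medskip\noindent
{\bf Column-wise noise bounds.} All the lower bounds in Theorems~\ref{thm:threshold} and~\ref{thm:gain} use noise of the form $W(t)=u(t)v^T$ with a fixed unit vector $v$. After rotating the data, we may take $v=\mathbf 1/\sqrt d$. Each column then has Euclidean norm $\norm{W(t)}_F/\sqrt d$. So, in the worst case over the data, both theorems remain sharp under a Euclidean bound on each column. Under a sure $\ell^1$ bound on each column the upper bounds still apply, but we do not claim that they are sharp.

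\medskip\noindent
{\bf The first-moment model.} Theorem~\ref{thm:lower}(i) contradicts Theorem~2 of~\cite{source} at every noise level. The proof given there separates $\norm{\Delta(t+1)}$ from $\norm{z(t)}$ under the expectation, although both depend on the past noise. It also exchanges an expectation with a maximum over columns.

Theorem~\ref{thm:lower}(ii) shows that weakening the conclusion to boundedness in probability does not repair the statement. For $H=\lambda I$, small $\alpha$ and $d\ge8$, we have $\omega_{bd}=\alpha/\sqrt d>e\alpha/d$, so almost sure divergence occurs below $\omega_{bd}$. In both examples, the side condition of~\cite{source} is met by taking $s$ large.

\section{SUMMARY}

With a pre-conditioner step-size of at most $1/\lambda_1$, the process noise that the IPG method tolerates does not depend on the condition number. For bounded noise we found the exact threshold and, for $\alpha=1/\lambda_1$, the order of the logarithm of the worst-case amplification below it. For noise with a bounded first moment we found, for each fixed $\delta$, the worst-case threshold up to a constant factor. Its exact value, and its dependence on $\delta$ as $\delta\to0$, remain open.

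\end{document}
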